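\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vecs}{vecs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sel}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Exactness for\\
Input-Output Data-Driven Sensor Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the method of Fotiadis and Vamvoudakis for choosing
the sensors of an unknown discrete-time linear system from noise-free
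input-output data. Their main result states that, under a rank condition on the
data, a possibly rank-deficient regression returns the exact $\mathcal{H}_2$
cost of a sensor set. The horizon is either finite, or infinite with a discount
factor that makes the dynamics stable. We prove this result in full by a
simpler argument. A single dimension count shows that the regression has an
exact solution and that the fitted equation holds on every trajectory of the
system. Summing that equation along an impulse response then gives the cost.
The proof uses no state reconstruction, no Lyapunov equation for the model, and
no observability argument. Under the same conditions, optimality of the
selected sensors for the $\mathcal{H}_2$ cost and exactness of the volumetric
estimates follow directly.
\end{abstract}

\section{Introduction}

A cyber-physical system can often operate only a few of the sensors that it
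could carry. A common way to choose them is to maximize the energy that they
register after an impulse at the input, that is, a squared $\mathcal{H}_2$ norm
\cite{summers,manohar}. This energy is easy to compute from a model, but a
reliable model is not always at hand.

Fotiadis and Vamvoudakis \cite{fv} showed how to compute it from measurements.
They fit a quadratic function of recent inputs and outputs to a Bellman
equation, and take the trace of one block of the fitted matrix. Recent outputs
are typically redundant, so the data do not determine the whole matrix. The
main result of \cite{fv} is that, for noise-free data of a prescribed rank, the
trace is correct regardless. This is Theorem~1 there for the discounted
infinite horizon and Theorem~2 for a finite horizon, and it leads to the
selection guarantee of Theorem~3. Our purpose is to give a short proof of these
three theorems.

\medskip
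\noindent\textit{Related Work:}
Learning quadratic value functions from Bellman equations goes back at least to
Bradtke \cite{bradtke}. The input-output version is due to Lewis and
Vamvoudakis \cite{lv}, who write the state as a linear function of past
measurements. In output-feedback control, the redundancy of such surrogate
states has been handled by passing to a smaller set of coordinates
\cite{alsalti,xie,chen}, which changes the estimator. Sensor allocation through
system identification, with noisy data and with observability as the objective,
is studied in \cite{zhang}.

The closest work is \cite{fv} itself, which contains the only earlier proof
known to us. That proof reconstructs the state as in \cite{lv}, using
observability, controllability and Toeplitz matrices. It transports the
solution of a Lyapunov equation through this reconstruction to obtain a
reference solution of the regression. It then compares the computed solution
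with the reference one, by a second change of coordinates and a rank argument
for Kronecker products. The finite horizon requires another reference solution
and an induction on the error.

\medskip
\noindent\textit{Contributions:}
We show that no reference solution is needed. In \cite{fv} it serves two
purposes: it shows that the regression is solvable, and it links the solution
to the cost. We obtain the first fact from the rank condition alone, and the
second by evaluating the fitted equation on an impulse response. As a result,
Lemmas~1--5 of \cite{fv} and both error analyses are replaced by one elementary
lemma and one telescoping sum per horizon. The estimators and rank conditions
are those of \cite{fv}, and we add no hypothesis.

The ingredients have clear precedents. The vector $\xi(t)$ used below already
appears in \cite{fv}, and the injectivity half of our lemma is a counterpart of
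the rank argument given there. Comparing the rank of a data matrix with the
dimension of a space of trajectories is a familiar device in behavioral systems
theory \cite{willems,md}; we apply it to quadratic functions of trajectories.
Telescoping a Bellman equation is the usual verification argument of dynamic
programming \cite{bertsekas}. None of the results of these works is assumed in
our proofs.

\medskip
\noindent\textit{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm, $\rho(\cdot)$ for the spectral
radius, and $\col(\cdot)$ for vertical stacking. The Moore--Penrose
pseudoinverse of $Z$ is $Z^\dagger$; we use only that $ZZ^\dagger b=b$ for $b$
in the range of $Z$. For symmetric $W$, the vector $\vech(W)$ lists the entries
on and below the diagonal, and $\vecs(W)$ is the same list with the
off-diagonal entries doubled. Thus
$\vecs(vv^\top)^\top\vech(W)=v^\top Wv$.

\section{Problem Formulation}

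\subsection{System and Measurements}

The system under study is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad \hat y(t)=\hat Cx(t),\qquad
\tilde y(t)=\tilde Cx(t),\qquad t\in\N,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and unknown matrices. The available sensors
are the rows $c_1,\dots,c_p$ of a matrix $C\in\R^{p\times n}$. For
$\gamma\subseteq\{1,\dots,p\}$, the selection matrix $\Sel_\gamma$ extracts the
rows indexed by $\gamma$, and $\tilde C=\Sel_\gamma C$ is the sensor set being
evaluated. The output $\hat y(t)\in\R^r$ comes from a fixed set of sensors
$\hat C$ that stays on during data collection. A \emph{trajectory} is any
solution of \eqref{eq:sys}, with any initial state and input, whether or not it
has been recorded.

\subsection{Observability Indices}

For a discount factor $a\in(0,1)$ with $a\rho(A)<1$, and for a horizon
$T\in\N$, define respectively
\begin{equation}\label{eq:P}
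P_\infty^\gamma=\sum_{j=0}^{\infty}a^{2j}(\tilde CA^jB)^\top\tilde CA^jB,
\qquad
P_T^\gamma=\sum_{j=0}^{T-1}(\tilde CA^jB)^\top\tilde CA^jB.
\end{equation}
The costs are the average output energies
\begin{equation}\label{eq:J}
J_T(\Sel_\gamma)=\tr(P_T^\gamma),\qquad T\in\N\cup\{\infty\}.
\end{equation}
By cyclicity of the trace, these are the costs
$\tr(\tilde CW_c\tilde C^\top)$ of \cite{fv}, with $W_c$ the discounted or
finite-horizon controllability Gramian. The condition $a\rho(A)<1$ is imposed
there as well, and concerns only the infinite horizon. Given $p'<p$, the sensor
selection problem is to maximize \eqref{eq:J} over all $\gamma$ with $p'$
elements.

\subsection{Input-Output Data Matrices}

Fix a window length $N\ge1$ and let $E_1=[I_m~~0]^\top\in\R^{N(m+r)\times m}$.
For $t\ge N$, put
\begin{align*}
z(t)&=\col\big(u(t-1),\dots,u(t-N),\hat y(t-1),\dots,\hat y(t-N)\big),\\
w(t)&=z(t+1)-E_1u(t).
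\end{align*}
In words, $w(t)$ is the value that $z(t+1)$ would take if $u(t)$ were zero. The
regressors of \cite{fv} are
\[
\Phi_1(t)=\vecs\big(z(t)z(t)^\top\big),\qquad
\Phi_2(t)=\vecs\big(w(t)w(t)^\top\big),\qquad
\Phi(t)=a^2\Phi_2(t)-\Phi_1(t).
\]
The data are taken from a recorded trajectory at instants $t_0,\dots,t_k\ge N$.
We denote by $\Psi_1$, $\Psi_2$ and $\Psi$ the matrices whose columns are the
values of $\Phi_1$, $\Phi_2$ and $\Phi$ at these instants, and we set
\[
Y_\gamma=\col\big(\norm{\tilde y(t_0)}^2,\dots,\norm{\tilde y(t_k)}^2\big),
\qquad D=\frac{(Nm+n)(Nm+n+1)}{2}.
\]

\section{Exactness of the Data-Driven Costs for Fixed Sensor Sets}

In this section $\gamma$ is fixed. We first show what a data matrix of rank $D$
provides, and then treat the two horizons in turn.

\subsection{Passing from the Data to All Trajectories}

For $t\ge N$, let
\[
\xi(t)=\col\big(u(t-1),\dots,u(t-N),x(t-N)\big)\in\R^{Nm+n}.
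\]
A \emph{quadratic signal} is a function of the trajectory and of $t\ge N$ of
the form $f(t)=\xi(t)^\top X\xi(t)$, with $X$ a constant symmetric matrix. Since
$\xi(N)$ can take any value, the quadratic signals form a vector space
$\mathcal Q$ of dimension $D$.

By \eqref{eq:sys}, the states $x(t-N),\dots,x(t)$ are linear functions of
$\xi(t)$, with coefficients independent of $t$ and of the trajectory. Hence so
are $z(t)$, $\tilde y(t)$ and $w(t)$, the last because $u(t)$ cancels in its
definition. It follows that $\norm{\tilde y}^2$ and all entries of $\Phi_1$,
$\Phi_2$ and $\Phi$ belong to $\mathcal Q$.

\begin{lemma}\label{le:fit}
Let $\phi$ be a vector of $q$ quadratic signals whose data matrix
$F=[\phi(t_0)~\cdots~\phi(t_k)]$ has rank $D$. For $f\in\mathcal Q$, compute
from the recorded trajectory
\[
\theta=(F^\top)^\dagger\col\big(f(t_0),\dots,f(t_k)\big).
\]
Then $\phi(t)^\top\theta=f(t)$ on every trajectory and for every $t\ge N$.
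\end{lemma}

\begin{proof}
The linear map $F^\top$ factors as
\[
\R^q\xrightarrow{\;L\;}\mathcal Q\xrightarrow{\;R\;}\R^{k+1},
\]
where $L\eta=\phi^\top\eta$, and $R$ sends a signal to its recorded values at
$t_0,\dots,t_k$. Since $\rank(RL)=D=\dim\mathcal Q$, the map $L$ is surjective
and $R$ is injective. By surjectivity, $Rf$ lies in the range of $RL=F^\top$,
so $RL\theta=F^\top(F^\top)^\dagger Rf=Rf$. By injectivity, $L\theta=f$.
\end{proof}

The lemma lets us evaluate a fitted equation on a trajectory that was never
recorded. We will use the \emph{impulse trajectory} of a vector $v\in\R^m$,
defined by $x(0)=0$, $u(N-1)=v$, and $u(t)=0$ for $t\ne N-1$. Its state is zero
before time $N$ and equals $A^jBv$ at time $N+j$. Therefore
\begin{equation}\label{eq:imp}
z(N)=E_1v,\qquad w(N+j)=z(N+j+1),\qquad
\tilde y(N+j)=\tilde CA^jBv,\qquad j\ge0.
\end{equation}

\subsection{Exactness of the Infinite-Horizon Estimate}

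We can now prove the main result, which contains \cite[Theorem~1]{fv}.

\begin{theorem}\label{th:inf}
Let $a\in(0,1)$ satisfy $a\rho(A)<1$, and define the symmetric matrix $\hat W$
by
\begin{equation}\label{eq:estinf}
\vech(\hat W)=-(\Psi^\top)^\dagger Y_\gamma.
\end{equation}
If $\rank(\Psi)=D$, then $E_1^\top\hat WE_1=P_\infty^\gamma$. In particular,
$J_\infty(\Sel_\gamma)=\tr(E_1^\top\hat WE_1)$.
\end{theorem}

\begin{proof}
Lemma~\ref{le:fit}, with $\phi=\Phi$ and $f=-\norm{\tilde y}^2$, shows that
\[
z(t)^\top\hat Wz(t)=\norm{\tilde y(t)}^2+a^2\,w(t)^\top\hat Ww(t)
\]
on every trajectory and for all $t\ge N$. Take the impulse trajectory of
$v\in\R^m$, multiply the equation at $t=N+j$ by $a^{2j}$, and sum over
$j=0,\dots,\ell-1$. By \eqref{eq:imp}, the sum telescopes to
\[
v^\top E_1^\top\hat WE_1v=\sum_{j=0}^{\ell-1}a^{2j}\norm{\tilde CA^jBv}^2
+a^{2\ell}\,z(N+\ell)^\top\hat Wz(N+\ell).
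\]
For $\ell\ge N$, the input blocks of $a^\ell z(N+\ell)$ vanish, and its output
blocks are $a^i\hat C(aA)^{\ell-i}Bv$ for $i=1,\dots,N$. These tend to zero as
$\ell\to\infty$, because $\rho(aA)<1$. Thus
$v^\top E_1^\top\hat WE_1v=v^\top P_\infty^\gamma v$ for all $v$. Both matrices
are symmetric, so they are equal.
\end{proof}

\subsection{Exactness of the Finite-Horizon Estimate}

Over a finite horizon the same argument needs no limit, and hence no
restriction on $\rho(A)$. The following statement contains
\cite[Theorem~2]{fv}.

\begin{theorem}\label{th:fin}
Let $T\in\N$, and define symmetric matrices by $\hat W(0)=0$ and
\begin{equation}\label{eq:estfin}
\vech\big(\hat W(s+1)\big)
=(\Psi_1^\top)^\dagger\Big(\Psi_2^\top\vech\big(\hat W(s)\big)+Y_\gamma\Big),
\qquad s=0,\dots,T-1.
\end{equation}
If $\rank(\Psi_1)=D$, then $E_1^\top\hat W(T)E_1=P_T^\gamma$. In particular,
$J_T(\Sel_\gamma)=\tr\big(E_1^\top\hat W(T)E_1\big)$.
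\end{theorem}

\begin{proof}
For each $s$, Lemma~\ref{le:fit}, with $\phi=\Phi_1$ and
$f=\Phi_2^\top\vech(\hat W(s))+\norm{\tilde y}^2$, shows that
\[
z(t)^\top\hat W(s+1)z(t)=\norm{\tilde y(t)}^2+w(t)^\top\hat W(s)w(t)
\]
on every trajectory and for all $t\ge N$. Take the impulse trajectory of
$v\in\R^m$, set $t=N+j$ and $s=T-1-j$, and sum over $j=0,\dots,T-1$. By
\eqref{eq:imp} and $\hat W(0)=0$, the sum telescopes to
\[
v^\top E_1^\top\hat W(T)E_1v=\sum_{j=0}^{T-1}\norm{\tilde CA^jBv}^2
=v^\top P_T^\gamma v.
\]
As before, the two symmetric matrices must be equal.
\end{proof}

\begin{remark}
In \cite{fv}, the pair $(A,\hat C)$ is also assumed observable, with
observability index at most $N$. We did not use this, and in fact either rank
condition implies it. To see why, let $\mathcal Z$ be the range of the linear
map $\xi(t)\mapsto z(t)$, and let $d=\dim\mathcal Z$. Both $z(t)$ and $w(t)$
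lie in $\mathcal Z$. Hence the columns of $\Psi$ and $\Psi_1$ lie in the span
of $\{\vecs(\zeta\zeta^\top):\zeta\in\mathcal Z\}$, which has dimension
$d(d+1)/2$. Rank $D$ thus forces $d=Nm+n$, so the map is injective. Setting the
inputs to zero shows that $\col(\hat CA^{N-1},\dots,\hat CA,\hat C)$ has rank
$n$. Observability is therefore still necessary for the rank conditions to be
met, but it need not be assumed separately.
\end{remark}

\section{Consequences for Data-Driven Sensor Selection}

\subsection{Optimality of the Greedy Algorithm}

The selection procedure of \cite{fv} evaluates the sensors one at a time.

\begin{algo}[\cite{fv}]\label{al:sel}
The input is a horizon $T\in\N\cup\{\infty\}$.
\begin{enumerate}
\item For each $i=1,\dots,p$, record data from \eqref{eq:sys} with
$\tilde C=c_i$.
\item Give sensor $i$ the score $\tr(E_1^\top\hat WE_1)$ from
\eqref{eq:estinf} if $T=\infty$, and the score $\tr(E_1^\top\hat W(T)E_1)$ from
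\eqref{eq:estfin} otherwise.
\item Return $p'$ sensors with the largest scores, breaking ties arbitrarily.
\end{enumerate}
\end{algo}

Its guarantee \cite[Theorem~3]{fv} follows, as it does there, from the
additivity of the cost observed in \cite{summers}.

\begin{theorem}
Suppose that either
\begin{enumerate}
\item $T=\infty$, $a\in(0,1)$, $a\rho(A)<1$, and $\rank(\Psi)=D$ for the data
of each sensor; or
\item $T\in\N$ and $\rank(\Psi_1)=D$ for the data of each sensor.
\end{enumerate}
Then Algorithm~\ref{al:sel} returns a set that maximizes $J_T(\Sel_\gamma)$
over all $\gamma$ with $p'$ elements.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:inf} or~\ref{th:fin}, the score of sensor $i$ is
$J_T(\Sel_{\{i\}})$. Substituting
$\tilde C^\top\tilde C=\sum_{i\in\gamma}c_i^\top c_i$ in \eqref{eq:P} gives
$J_T(\Sel_\gamma)=\sum_{i\in\gamma}J_T(\Sel_{\{i\}})$. This sum is maximized by
taking the $p'$ largest scores.
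\end{proof}

\subsection{Exactness of Volumetric Estimates}

Theorems~\ref{th:inf} and~\ref{th:fin} identify the matrices \eqref{eq:P}
themselves. They therefore also yield the log-determinant formulas of
\cite[Section~4.3]{fv}, with the convention $\log0=-\infty$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:inf},
$\log\det P_\infty^\gamma=\log\det(E_1^\top\hat WE_1)$. Under those of
Theorem~\ref{th:fin},
$\log\det P_T^\gamma=\log\det(E_1^\top\hat W(T)E_1)$.
\end{corollary}

\begin{proof}
Apply $\log\det$ to the matrix identity in each theorem.
\end{proof}

\section{Conclusion}

We gave a short proof of the estimation and selection guarantees of \cite{fv},
for noise-free data and under the original rank conditions. The required rank
is the dimension of a space of quadratic signals that contains both the
regressors and the regression target. This makes the fit exact on every
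trajectory, and the cost can then be read from an impulse response.

The argument relies on exact measurements. A natural next question is whether a
quantitative form of Lemma~\ref{le:fit} gives useful error bounds for noisy
data.

\end{document}
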